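\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\set}[2]{\left\{ #1 \,\middle|\, #2 \right\}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

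\title{Minimal sampling rates in STFT phase retrieval\\ for bandlimited functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Alaifari and Wellershoff showed that, for a real-valued window whose Fourier transform is non-zero almost everywhere on the band, real-valued bandlimited signals are determined up to sign by short-time Fourier transform (STFT) magnitudes sampled at frequency zero and at twice the Nyquist rate. We determine how far this rate can be lowered. At frequency zero it is optimal: uniqueness fails for every real-valued $L^2$ window and every separated set of smaller upper Beurling density. In any other single frequency bin, an arbitrarily low rate suffices, provided that the real-valued window is suitably chosen and the sampling times are exponentially small, non-zero perturbations of lattice points. On such sets, and again at any prescribed rate, one suitable complex-valued window determines all real-valued signals in $L^2(\bbR)$ from a single bin, and one explicit real-valued Schwartz window determines all complex-valued signals of a given bandwidth from four bins.
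\end{abstract}

\section{Introduction}
\label{sec:introduction}

In ptychography and in audio processing, one observes the magnitude of a short-time Fourier transform at a discrete set of window positions, and the missing phase has to be inferred from redundancy in the data. A basic question is how much redundancy is needed. In $\bbR^n$, with real measurement vectors, the minimal number of magnitudes is $2n-1$ \cite{Balan06}. The counterpart for real-valued bandlimited functions is sampling at twice the Nyquist rate \cite{Thakur11}. Alaifari and Wellershoff \cite{AW21} proved that this rate also suffices for STFT magnitudes at frequency zero, under a minimal hypothesis on the real-valued window (see Theorem \ref{thm:aw}).

\vspace{5pt}
\noindent
Their theorem has since been extended to complex-valued bandlimited signals, for Gaussian windows \cite{GL23} and for further classes of windows \cite{GLS22}. For the Gaussian, Wellershoff \cite{Wellershoff23} showed that two frequency bins suffice, each sampled at twice the Nyquist rate. In these results, the sampling times form a uniqueness set for functions of twice the bandwidth of the signal. Without a bound on the bandwidth, lattices do not give uniqueness \cite{GL22}. One can instead use unions of perturbed planar lattices for the Gaussian \cite{GLR23}, or certain separated subsets of the plane for Gaussians multiplied by polynomials \cite{DGLT26}. These sets involve infinitely many frequencies. Here we keep the number of frequency bins fixed and ask how low the sampling rate can be when the window and the sampling times are chosen as favourably as possible.

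\vspace{5pt}
\noindent
We first fix notation. We write $\hat f(\xi) = \calF f(\xi) = \int_\bbR f(t) \rme^{-2\pi\rmi t\xi} \dd t$. The STFT of $f \in L^2(\bbR)$ with window $\phi \in L^2(\bbR)$ is
\begin{equation}
\label{eq:stft}
    \calV_\phi f(x,\omega) := \int_\bbR f(t) \overline{\phi(t-x)} \rme^{-2\pi\rmi t\omega} \dd t
    = \rme^{-2\pi\rmi x\omega} \int_\bbR \hat f(\xi) \overline{\hat\phi(\xi-\omega)} \rme^{2\pi\rmi x\xi} \dd \xi .
\end{equation}
For a bounded measurable set $E \subset \bbR$, let $\PW(E)$ be the space of continuous $f \in L^2(\bbR)$ with $\hat f = 0$ a.e.~outside $E$, and let $\PW^2_B := \PW([-B,B])$. The Nyquist rate of $\PW^2_B$ is $2B$. We write $T_m f := \calF^{-1}(m \hat f)$, and we call $m$ \emph{Hermitian} if $m(-\xi) = \overline{m(\xi)}$ a.e. In that case $T_m$ commutes with complex conjugation.

A set $X \subset \bbR$ is \emph{$d$-separated} if distinct points of $X$ have distance at least $d$, and \emph{separated} if this holds for some $d>0$. Its \emph{upper Beurling density} is
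\[
    D^+(X) := \limsup_{L \to \infty} \, \sup_{t \in \bbR} \frac{\#(X \cap [t,t+L))}{L}.
\]
By a \emph{perturbed lattice with step $a>0$} we always mean a set
\[
    X = \set{an + \varepsilon_n}{n \in \bbZ} \subset \bbR, \qquad 0 < \abs{\varepsilon_n} \leq C \rme^{-c\abs{n}},
\]
with some constants $C,c>0$. Such a set is separated and has density $1/a$. Our starting point is the following result.

\begin{theorem}[{\cite[Theorem 2.5]{AW21}}]
\label{thm:aw}
Let $B>0$, and let $\phi \in L^2(\bbR)$ be real-valued with $\hat\phi \neq 0$ a.e.~on $(-B,B)$. If $f,g \in \PW^2_B$ are real-valued and $\abs{\calV_\phi f} = \abs{\calV_\phi g}$ on $\frac{1}{4B}\bbZ \times \{0\}$, then $f = \pm g$.
\end{theorem}

\noindent
For $\omega \in \bbR$, let $\varrho(B,\omega)$ be the infimum of $D^+(X)$ over all separated sets $X$ and all real-valued windows $\phi \in L^2(\bbR)$ such that the values of $\abs{\calV_\phi f}$ on $X \times \{\omega\}$ determine every real-valued $f \in \PW^2_B$ up to sign. Our main result (Theorems \ref{thm:lower} and \ref{thm:offzero}) is that
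\begin{equation}
\label{eq:main}
    \varrho(B,\omega) = \begin{cases} 4B & \mbox{if } \omega = 0, \\ 0 & \mbox{if } \omega \neq 0. \end{cases}
\end{equation}
The second line follows from a statement that involves no bandwidth: for every $a>0$, there is a complex-valued window whose STFT magnitudes at frequency zero, on any perturbed lattice with step $a$, determine every real-valued $f \in L^2(\bbR)$ up to sign (Theorem \ref{thm:onewindow}). For complex-valued signals in $\PW^2_B$, we obtain uniqueness on the same sets from four frequency bins, with an explicit window depending on $a$ and $B$ (Theorem \ref{thm:four}). These are uniqueness statements, and we make no claim of stability.

\vspace{5pt}
\noindent
The first line of \eqref{eq:main} does not follow by doubling a bound for the linear problem, because the linear problem has no such bound. Landau \cite{Landau64} discovered that perturbed lattices can be uniqueness sets for arbitrarily large spectra with periodic gaps. Olevskii \cite{Olevskii97} and Olevskii and Ulanovskii \cite{OU04} showed that the translates of one window along such a set can be complete in $L^2(\bbR)$. For these windows, samples \emph{with} their signs determine every signal at an arbitrarily low rate (see Section \ref{sec:examples}). We will use their argument in the following form, which is a variant of the model example in \cite[Section 3]{OU18}. For $\eta_0 \in \bbR$ and $s \in (0,1)$, put $I_s(\eta_0) := \eta_0 + [0,s] + \bbZ$.

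\begin{lemma}
\label{lem:deep}
Let $\eta_0 \in \bbR$, and let $H$ be a measurable function such that $H(\eta) \rme^{\abs{\eta}}$ is integrable and
\[
    \liminf_{s \downarrow 0} s^{-N} \int_{I_s(\eta_0)} \abs{H(\eta)} \rme^{\abs{\eta}} \dd \eta = 0, \qquad N \in \bbN.
\]
If $\calF^{-1} H$ vanishes on a perturbed lattice with step $1$, then $H = 0$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:deep}.
\end{proof}

\noindent
We also need a classical theorem on supports \cite{Titchmarsh26}.

\begin{theorem}[Titchmarsh convolution theorem]
\label{thm:titchmarsh}
If $p,q \in L^1(\bbR)$ are non-zero and compactly supported, then $p \ast q \neq 0$ and $\max \supp (p \ast q) = \max \supp p + \max \supp q$.
\end{theorem}

\noindent
The lower bound uses two further tools. The first is a standard localised form of the interpolation theorem of Beurling and Kahane.

\begin{lemma}
\label{lem:interpolation}
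Let $b,d,L>0$ and $M \in \bbN$ satisfy $M < 2bL$. There is a constant $C = C(b,d,L,M)$ with the following property. If $\Lambda \subset \bbR$ is $d$-separated and has at most $M$ points in every interval $[t,t+L)$, then there are functions $G_\lambda \in \PW^2_b$, $\lambda \in \Lambda$, such that $G_\lambda(\lambda) = 1$, $G_\lambda = 0$ on $\Lambda \setminus \{\lambda\}$, and
\[
    \abs{G_\lambda(t)} \leq \frac{C}{(1+\abs{t-\lambda})^2}, \qquad
    \Big\lVert \sum_{\lambda \in \Lambda} c_\lambda G_\lambda \Big\rVert_2 \leq C \norm{c}_2, \qquad t \in \bbR,\ c \in \ell^2(\Lambda).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:interpolation}.
\end{proof}

\noindent
The second rests on the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS15}. It is a one-dimensional version of Bownik's separated selectors \cite{Bownik24}.

\begin{lemma}
\label{lem:selection}
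Let $C>0$ and let $r \in \bbN$ be a power of two. There is an $\epsilon>0$ with the following property. If $(v_n)_{n \in \bbZ}$ is a Bessel sequence with bound $C$ in a separable Hilbert space and $\norm{v_n}^2 \leq \epsilon$ for all $n$, then there is an $r$-separated set $Y \subset \bbZ$ such that
\begin{equation}
\label{eq:selection}
    \Big\lVert 4r \sum_{n \in Y} \langle \cdot, v_n \rangle v_n - \sum_{n \in \bbZ} \langle \cdot, v_n \rangle v_n \Big\rVert \leq \frac14 .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app:selection}.
\end{proof}

\paragraph{Outline} Section \ref{sec:real} concerns real-valued signals and one frequency bin. It contains the lower bound at frequency zero (Subsection \ref{ssec:lower}), the construction of the complex-valued window (Subsection \ref{ssec:window}) and its transfer to real-valued windows at non-zero frequencies (Subsection \ref{ssec:offzero}). Section \ref{sec:complex} treats complex-valued signals. The examples in Section \ref{sec:examples} explain the role of our hypotheses.

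\section{Real-valued signals}
\label{sec:real}

\subsection{A lower bound at frequency zero}
\label{ssec:lower}

To disprove uniqueness, we violate the complement property \cite{Balan06}: we split the sampling set into two parts and find a non-zero filtered signal vanishing on each part. If $\abs{\hat\phi}$ is bounded below on $[-B,B]$, it suffices to distribute the points alternately. For a general window, $\abs{\hat\phi}$ is bounded below only on a measurable subset of $[-B,B]$, which may be nowhere dense, and the alternating partition can fail. We repair it by moving a sparse set of points from each part to the other.

\begin{lemma}
\label{lem:split}
Let $B>0$ and let $X \subset \bbR$ be separated with $D^+(X) < 4B$. There is a $\delta>0$ such that, for every measurable $E \subset [-B,B]$ with $\abs{E} > 2B - \delta$, there are a partition $X = X_0 \cup X_1$ and non-zero functions $U_0,U_1 \in \PW(E)$ with $U_j = 0$ on $X_j$.
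\end{lemma}

\begin{proof}
\emph{Step 1: The candidate partitions.} After adding a set of density zero, we may assume that $X = \{x_n\}_{n \in \bbZ}$ with $x_{n+1} - x_n \geq d > 0$. Choose $b < B$ with $D^+(X) < 4b$. Let $\nu$ be the largest number of points of $X$ in an interval $[t,t+L)$, where $L$ is so large that
\[
    M := \lceil \nu/2 \rceil + 1 < 2bL .
\]
Below, $C$ denotes constants depending only on $B$, $b$, $d$, $L$ and $M$.

Let $A_0$ be the set of even integers and $A_1$ the set of odd integers. Let $r \geq \nu$ be a power of two, to be chosen later. An $r$-separated set $Y \subset \bbZ$ defines a partition of $X$ by
\[
    X_j := \set{x_n}{n \in (A_j \setminus Y) \cup (A_{1-j} \cap Y)}, \qquad j \in \{0,1\}.
\]
Among $\nu$ consecutive integers, at most one lies in $Y$. Hence $X_j$ has at most $M$ points in each interval $[t,t+L)$. By Lemma \ref{lem:interpolation}, there is a linear map $\Gamma_j : \ell^2(X_j) \to \PW^2_b$ such that $\Gamma_j c = c$ on $X_j$ and $\norm{\Gamma_j} \leq C$. This bound does not depend on $r$ or $Y$.

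\emph{Step 2: The choice of $Y$.} Apply Lemma \ref{lem:interpolation} to each of the sets $\{x_n\}_{n \in A_j}$, and let $G_n$ be the function attached to $x_n$. The Plancherel--P\'olya inequality $\sum_n \abs{F(x_n)}^2 \leq C \norm{F}_2^2$, valid for $F \in \PW^2_B$, shows that
\[
    P_j F := \sum_{n \in A_j} F(x_n) G_n
\]
defines an operator on $\PW^2_b$ of norm at most $C$. Let $k_n \in \PW^2_b$ be the reproducing kernel at $x_n$. For $n \in A_{1-j}$, put
\[
    h_n := k_n - \sum_{l \in A_j} \overline{G_l(x_n)} \, k_l, \qquad \mbox{so that} \qquad
    \langle F, h_n \rangle = (F - P_j F)(x_n), \quad F \in \PW^2_b .
\]
The sequences $(k_n)$, $(G_n)$ and $(h_n)$ are Bessel sequences with bound $C$. All of their members have Fourier transforms bounded by $C$, because $\lvert \hat k_n \rvert \leq 1$, $\norm{G_n}_1 \leq C$ and $\sum_l \abs{G_l(x_n)} \leq C$.

Let $E' := [-b,b] \setminus E$, so that $\abs{E'} < \delta$, and let $Q$ be the orthogonal projection onto $\PW(E')$. Consider the orthogonal sum of two copies of $\PW(E')^3$, labelled $0$ and $1$. For $n \in A_j$, let $v_n$ be the vector $(Qk_n, QG_n, Qh_n)$ in copy $j$. Then $(v_n)$ is a Bessel sequence with bound $C$, and $\norm{v_n}^2 \leq C\delta$. If $\delta$ is small enough in terms of $r$ and $C$, Lemma \ref{lem:selection} gives an $r$-separated set $Y$ satisfying \eqref{eq:selection}.

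Fix $j \in \{0,1\}$. For $q \in \PW(E')$, let
\[
    \tilde P_j q := 4r \sum_{n \in A_j \cap Y} q(x_n) G_n .
\]
Applying the operator in \eqref{eq:selection} to $(q,0,0)$ in copy $j$ and reading off the second component, we obtain
\begin{equation}
\label{eq:first}
    \lVert Q (\tilde P_j q - P_j q) \rVert_2 \leq \tfrac14 \norm{q}_2 .
\end{equation}
Evaluating its quadratic form at $(0,0,q)$ in copy $1-j$, we obtain
\begin{equation}
\label{eq:second}
    \sum_{n \in A_{1-j} \cap Y} \abs{(q - P_j q)(x_n)}^2 \leq \frac{C}{r} \norm{q}_2^2 .
\end{equation}

\emph{Step 3: Prescribing the spectrum on $E'$.} For $q \in \PW(E')$, consider $F_q := q - P_j q + \tilde P_j q$. This function vanishes at $x_n$ for $n \in A_j \setminus Y$. To estimate it on the rest of $X_j$, consider the matrix with entries $G_l(x_n)$, where $l \in A_j \cap Y$ and $n \in A_{1-j} \cap Y$. Its entries are bounded by $C\abs{l-n}^{-2}$. Since $Y$ is $r$-separated, its absolute row and column sums are at most $Cr^{-2}$. Schur's test gives
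\[
    \Big( \sum_{n \in A_{1-j} \cap Y} \lvert \tilde P_j q(x_n) \rvert^2 \Big)^{1/2} \leq 4r \cdot C r^{-2} \norm{q}_2 .
\]
Together with \eqref{eq:second}, this yields
\begin{equation}
\label{eq:third}
    \lVert \Gamma_j (F_q|_{X_j}) \rVert_2 \leq C r^{-1/2} \norm{q}_2 .
\end{equation}
The constant is independent of $r$, $E$ and $Y$. We therefore first fix $r$ such that $Cr^{-1/2} \leq \frac14$ in \eqref{eq:third}, and then fix $\delta < 2(B-b)$ as small as Step 2 requires. The bounded linear map
\[
    W : \PW(E') \to \PW^2_b, \qquad Wq := F_q - \Gamma_j(F_q|_{X_j}),
\]
takes values in the functions vanishing on $X_j$. By \eqref{eq:first} and \eqref{eq:third}, we have $\norm{QWq - q}_2 \leq \frac12 \norm{q}_2$. Thus $QW$ is invertible on $\PW(E')$.

\emph{Step 4: Conclusion.} As $\delta < 2(B-b)$, there is a non-zero $V \in \PW(E \setminus [-b,b])$. Let $V_j := \Gamma_j(V|_{X_j})$ and
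\[
    U_j := V - V_j + W (QW)^{-1} Q V_j .
\]
Then $U_j = 0$ on $X_j$ and $QU_j = 0$. Outside $[-b,b]$, we have $\hat U_j = \hat V$. Hence $U_j$ is a non-zero element of $\PW(E)$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $B>0$, let $\phi \in L^2(\bbR)$ be real-valued, and let $X \subset \bbR$ be separated with $D^+(X) < 4B$. Then there are real-valued $f,g \in \PW^2_B$ with $f \neq \pm g$ and
\[
    \abs{\calV_\phi f(x,0)} = \abs{\calV_\phi g(x,0)}, \qquad x \in X .
\]
\end{theorem}

\begin{proof}
The function $\hat\phi$ is Hermitian, so its zero set in $[-B,B]$ is symmetric. If this set has positive measure, we let $\hat f$ be its indicator function and take $g = 0$.

Otherwise, for small $\tau>0$, the symmetric set $E := \{ \xi \in [-B,B] \mid \lvert \hat\phi(\xi) \rvert \geq \tau \}$ satisfies the hypothesis of Lemma \ref{lem:split}. Let $U_0$ and $U_1$ be the resulting functions. Since $\PW(E)$ is closed under conjugation, we may replace each $U_j$ by a non-zero real or imaginary part and assume that it is real-valued. Define real-valued, non-zero $u_j \in \PW(E)$ by $\hat u_j := \hat U_j / \overline{\hat\phi}$ on $E$. By \eqref{eq:stft}, $\calV_\phi u_j(\cdot,0) = U_j$. As $U_0 U_1 = 0$ on $X$, the signals $f := u_0 + u_1$ and $g := u_0 - u_1$ have the required properties.
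\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
    \item Theorems \ref{thm:aw} and \ref{thm:lower} give the first line of \eqref{eq:main}. They show more precisely that $4B$ is the minimal rate for each individual window covered by Theorem \ref{thm:aw}.
    \item A separated set has finite upper density. Taking $B$ large, we see that no real-valued window determines all real-valued $f \in L^2(\bbR)$ from magnitudes on a separated subset of $\bbR \times \{0\}$.
    \item The closest precedents of Lemma \ref{lem:split} concern exponentials with integer frequencies on a subset of the circle of nearly full measure. These can be split into two Riesz sequences \cite{BCMS19}, and they become a Riesz sequence after a sparse set is deleted \cite[Theorem 1.6]{Bownik24}. In our setting, the points deleted from one part must be absorbed by the other. This is the purpose of \eqref{eq:second} and \eqref{eq:third}.
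\end{enumerate}
\end{remark}

\subsection{Reconstruction with a complex-valued window}
\label{ssec:window}

We now show that there is no minimal rate once the window may be complex-valued. The identity
\begin{equation}
\label{eq:scaling}
    \calV_{\phi(\cdot/a)} f(ax,\omega/a) = a \, \calV_\phi \big(f(a\,\cdot)\big)(x,\omega)
\end{equation}
allows us to work with perturbed lattices with step $1$.

The plan is to apply Lemma \ref{lem:deep} to differences of squared magnitudes. We say that a measurable function $K$ on $\bbR^2$ with $\abs{K(\xi,\zeta)} \leq 2\rme^{-\xi^2-\zeta^2}$ is \emph{flat at $\eta_0$} if
\[
    J_s(K,\eta_0) := \Big( \iint_{\xi+\zeta \in I_s(\eta_0)} \abs{K(\xi,\zeta)}^2 \rme^{2\abs{\xi+\zeta}} \dd\xi \dd\zeta \Big)^{1/2}
\]
satisfies $\liminf_{s \downarrow 0} s^{-N} J_s(K,\eta_0) = 0$ for all $N \in \bbN$.

\begin{lemma}
\label{lem:flat}
Let $K$ be flat at $\eta_0$ and let $\Psi \in L^2(\bbR^2)$. If the function
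\[
    x \mapsto \iint_{\bbR^2} K(\xi,\zeta) \Psi(\xi,\zeta) \rme^{2\pi\rmi x(\xi+\zeta)} \dd\xi \dd\zeta
\]
vanishes on a perturbed lattice with step $1$, then it vanishes on $\bbR$.
\end{lemma}

\begin{proof}
The function equals $\calF^{-1}H$, where $H(\eta) := \int_\bbR (K\Psi)(\xi,\eta-\xi) \dd\xi$. By the Cauchy--Schwarz inequality, $\abs{H(\eta)} \rme^{\abs{\eta}}$ is integrable, and its integral over $I_s(\eta_0)$ is at most $J_s(K,\eta_0) \norm{\Psi}_2$. Now apply Lemma \ref{lem:deep}.
\end{proof}

\noindent
Flatness will come from a cancellation between the real and imaginary parts of the window. Let $\calM$ be the set of pairs $(w,R)$ of measurable functions on $\bbR$, modulo null sets, such that
\[
    0 \leq w(\xi) = w(-\xi) \leq \rme^{-\xi^2}, \qquad
    \abs{R(\xi)} = 1, \qquad R(-\xi) = \overline{R(\xi)}, \qquad R(\xi + \tfrac12) = -R(\xi).
\]
The function $R$ is $1$-periodic, and every unimodular measurable function on $(0,\frac14)$ extends to exactly one such $R$. As a closed subset of $L^2(\bbR) \times L^2([0,1])$, the set $\calM$ is a complete metric space. To a pair $(w,R) \in \calM$ we associate the kernels
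\[
    K^\pm(\xi,\zeta) := w(\xi) w(\zeta) \big( 1 \pm R(\xi) R(\zeta) \big).
\]
If $\xi + \zeta \in t + \frac12 + \bbZ$, then $R(\zeta) = -\overline{R(\xi-t)}$. If $\xi+\zeta \in t + \bbZ$, then $R(\zeta) = \overline{R(\xi-t)}$. Hence
\begin{equation}
\label{eq:cancel}
    \lvert K^\pm(\xi,\zeta) \rvert = w(\xi) w(\zeta) \abs{R(\xi) - R(\xi-t)},
\end{equation}
with the sign $+$ in the first case and the sign $-$ in the second.

By \eqref{eq:cancel}, flatness of $K^+$ asks for $R$ to be almost locally constant. On the other hand, if $K^+$ vanishes on a product of two sets of frequencies and on its reflections, the relative sign of the corresponding signal components is lost. We meet both requirements by a Baire category argument.

\begin{theorem}
\label{thm:onewindow}
Let $a>0$. There is a complex-valued $\phi \in L^2(\bbR)$, with $\hat\phi$ bounded and non-zero a.e., such that the following are equivalent for every perturbed lattice $X$ with step $a$ and all real-valued $f,g \in L^2(\bbR)$:
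\begin{enumerate}
    \item $f = \pm g$.
    \item $\abs{\calV_\phi f(x,0)} = \abs{\calV_\phi g(x,0)}$, for all $x \in X$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item implies the second for any window. For the converse, we may assume $a=1$ by \eqref{eq:scaling}. Given $(w,R) \in \calM$, put $m := w(1+\rmi R)$ and define $\phi$ by $\hat\phi := \overline{m}$. Then $\calV_\phi f(\cdot,0) = T_w f + \rmi T_{wR} f$, and both $T_w f$ and $T_{wR} f$ are real-valued if $f$ is. With $u := f-g$ and $v := f+g$, it follows that $\abs{\calV_\phi f(x,0)}^2 - \abs{\calV_\phi g(x,0)}^2$ equals
\begin{equation}
\label{eq:delta}
\begin{split}
    \Delta_{u,v}(x) &:= T_w u(x) \, T_w v(x) + T_{wR} u(x) \, T_{wR} v(x) \\
    &\phantom{:}= \iint_{\bbR^2} K^+(\xi,\zeta) \hat u(\xi) \hat v(\zeta) \rme^{2\pi\rmi x(\xi+\zeta)} \dd\xi \dd\zeta .
\end{split}
\end{equation}
Fix real-valued bandlimited functions $e_1,e_2,\dots$ whose span is dense in $L^2(\bbR)$. For $k \in \bbN$, the set
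\[
    \Sigma_k := \set{u \in L^2(\bbR) \mbox{ real-valued}}{\norm{u}_2 \leq 1,\ \max_{l \leq k} \abs{\langle u, e_l \rangle} \geq \tfrac1k}
\]
is weakly sequentially compact. We define two subsets of $\calM$:
\begin{itemize}
    \item $\calG_k$ consists of the pairs for which $J_s(K^+,\frac12) < s^k$ for some $s \in (0,\frac1k)$.
    \item $\calU_k$ consists of the pairs for which $\Delta_{u,v} \not\equiv 0$ for all $u,v \in \Sigma_k$, and for which the zero set of $m$ in $[-k,k]$ has measure less than $\frac1k$.
\end{itemize}
We claim that both sets are open and dense.

\emph{Step 1: Openness.} Every convergent sequence $(w_n,R_n) \to (w,R)$ in $\calM$ has a subsequence converging a.e.~on $\bbR$. By dominated convergence, $J_s(K^+,\frac12)$ is therefore continuous on $\calM$ for each $s$, and so is the map $(w,R) \mapsto wR \in L^2(\bbR)$. In particular, $\calG_k$ is open.

Next, let $(w_n,R_n) \notin \calU_k$ converge to $(w,R)$. After passing to a subsequence, the convergence holds a.e., and the same one of the two conditions fails for all $n$. If it is the first condition, there are $u_n,v_n \in \Sigma_k$ for which the function \eqref{eq:delta}, formed with $(w_n,R_n)$, vanishes identically. We may assume that $u_n \to u \in \Sigma_k$ and $v_n \to v \in \Sigma_k$ weakly. Each of the four factors in the first line of \eqref{eq:delta} pairs a weakly convergent sequence with a norm convergent one, and so converges for every $x$. Thus $\Delta_{u,v} \equiv 0$ for the limit pair. If it is the second condition, the limit superior of the zero sets of $w_n(1+\rmi R_n)$ in $[-k,k]$ has measure at least $\frac1k$, and $m$ vanishes a.e.~on it. In both cases $(w,R) \notin \calU_k$, so $\calU_k$ is open.

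\emph{Step 2: Density of $\calG_k$.} Start from any pair in $\calM$. On $(0,\frac14)$, approximate its second component by a unimodular step function. The extension $R$ of this step function is locally constant outside a symmetric, locally finite set $Z$. Let $w$ be obtained from the first component by setting it to zero on the $\tau$-neighbourhood of $Z$. This change is arbitrarily small in $L^2(\bbR)$ if $\tau>0$ is small. By \eqref{eq:cancel}, $J_s(K^+,\frac12) = 0$ for $s<\tau$. Hence $(w,R) \in \calG_k$.

\emph{Step 3: Density of $\calU_k$.} Start from any $(w_0,R_0) \in \calM$. Let $w(\xi) := \max\{w_0(\xi), \tau \rme^{-\xi^2}\}$ for $\abs{\xi} \leq A$, and $w(\xi) := 0$ otherwise. Here $\tau \in (0,1)$ is small, and $A \geq k$ is large and such that $e_1,\dots,e_k \in \PW^2_A$. On $(0,\frac14)$, approximate $R_0(\xi) \rme^{-2\pi\rmi\xi}$ by a unimodular step function $c$, and let $R$ be the extension of $c(\xi)\rme^{2\pi\rmi\xi}$. The pair $(w,R)$ can be made arbitrarily close to $(w_0,R_0)$. Since $\rme^{2\pi\rmi\xi}$ has the symmetries required of $R$, we have
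\[
    R(\xi) = c(\xi) \rme^{2\pi\rmi\xi}, \qquad \xi \in \bbR,
\]
where $c$ is now locally constant outside a locally finite subset of $\bbR$. In particular, $m \neq 0$ a.e.~on $[-k,k]$.

Let $u,v \in \Sigma_k$. Then $p := w\hat u$ and $q := w\hat v$ are non-zero and compactly supported. Let $\alpha := \max\supp p$ and $\beta := \max\supp q$. For some $\sigma>0$, the function $c$ has a constant value $c_1$ on $(\alpha-\sigma,\alpha)$ and a constant value $c_2$ on $(\beta-\sigma,\beta)$. If $\alpha+\beta-\sigma < \eta < \alpha+\beta$, then $p(\xi) q(\eta-\xi)$ vanishes for a.e.~$\xi$ unless $\xi$ lies in the first of these intervals and $\eta-\xi$ in the second. For such $\eta$, \eqref{eq:delta} gives
\[
    \calF\Delta_{u,v}(\eta) = \int_\bbR \big(1 + R(\xi)R(\eta-\xi)\big) p(\xi) q(\eta-\xi) \dd\xi
    = \big( 1 + c_1 c_2 \rme^{2\pi\rmi\eta} \big) (p \ast q)(\eta).
\]
The first factor on the right has isolated zeros. By Theorem \ref{thm:titchmarsh}, the second is non-zero on a subset of $(\alpha+\beta-\sigma,\alpha+\beta)$ of positive measure. Thus $\Delta_{u,v} \not\equiv 0$, and $(w,R) \in \calU_k$.

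\emph{Step 4: Conclusion.} By Baire's theorem, some pair $(w,R)$ lies in all of the sets $\calG_k$ and $\calU_k$. For this pair, $K^+$ is flat at $\frac12$ and $\hat\phi \neq 0$ a.e. Suppose that $f$ and $g$ satisfy the second item. Then $\Delta_{u,v} \equiv 0$ by \eqref{eq:delta} and Lemma \ref{lem:flat}. If $u$ and $v$ were both non-zero, then $u/\norm{u}_2$ and $v/\norm{v}_2$ would belong to $\Sigma_k$ for large $k$, contradicting $(w,R) \in \calU_k$. Therefore $f = \pm g$.
\end{proof}

\subsection{Reconstruction at a non-zero frequency}
\label{ssec:offzero}

On a bounded band, a real-valued window at any frequency $\omega \neq 0$ can imitate the window just constructed. This proves the second line of \eqref{eq:main}.

\begin{theorem}
\label{thm:offzero}
Let $a,B>0$ and $\omega \neq 0$. There is a real-valued bandlimited $\phi \in L^2(\bbR)$ such that the following are equivalent for every perturbed lattice $X$ with step $a$ and all real-valued $f,g \in \PW^2_B$:
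\begin{enumerate}
    \item $f = \pm g$.
    \item $\abs{\calV_\phi f(x,\omega)} = \abs{\calV_\phi g(x,\omega)}$, for all $x \in X$.
\end{enumerate}
\end{theorem}

\begin{proof}
For real-valued signals and windows, the STFT magnitudes at $\omega$ and $-\omega$ coincide, so we may assume that $\omega>0$. Let $\psi$ be the window from Theorem \ref{thm:onewindow} and $m := \overline{\hat\psi}$. We first construct a measurable function $\mu_0$, finite and non-zero a.e., such that
\[
    \mbox{(i)} \quad \mu_0(2\omega-\xi) = \overline{\mu_0(\xi)}, \qquad\qquad
    \mbox{(ii)} \quad (\mu_0/m)(-\xi) = \overline{(\mu_0/m)(\xi)}.
\]
Put $\mu_0 := 1$ on $(0,2\omega)$, which is consistent with (i). Extend it to $(-2\omega,2\omega)$ by (ii), then to $(-2\omega,4\omega)$ by (i), then to $(-4\omega,4\omega)$ by (ii), and so on. Each step defines $\mu_0$ on one new interval of length $2\omega$, and in the end both identities hold a.e.~on $\bbR$.

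Let $h_0 := \mu_0/m$ on $[-B,B]$ and $h_0 := 0$ elsewhere. The function
\[
    p(\xi) := \Big( 1 + \sum_{l \in \bbZ} \abs{h_0(\xi + 2l\omega)} \Big)^{-1}
\]
is even and $2\omega$-periodic. It is positive a.e., because the sum has finitely many non-zero terms. Thus $h := p h_0$ is Hermitian and satisfies $0 < \abs{h} \leq 1$ a.e.~on $[-B,B]$.

Let $\mu := p\mu_0$ on $[-B,B] \cup [2\omega-B,2\omega+B]$ and $\mu := 0$ elsewhere. Then $\mu$ satisfies (i) and equals $hm$ on $[-B,B]$, so it is bounded. Define $\phi$ by $\hat\phi(\xi) := \overline{\mu(\xi+\omega)}$. By (i), $\phi$ is real-valued. By \eqref{eq:stft},
\[
    \abs{\calV_\phi f(x,\omega)} = \abs{\calV_\psi (T_h f)(x,0)}, \qquad f \in \PW^2_B,\ x \in \bbR.
\]
The operator $T_h$ is injective on $\PW^2_B$ and maps real-valued functions to real-valued functions. The assertion now follows from Theorem \ref{thm:onewindow}.
\end{proof}

\begin{remark}
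The windows in Theorems \ref{thm:onewindow} and \ref{thm:offzero} do not depend on the perturbations $\varepsilon_n$. They are not explicit, and we do not claim that they are integrable. With a second frequency bin, an explicit Schwartz window is available for bandlimited signals (see Remark \ref{rem:four}).
\end{remark}

\section{Complex-valued signals}
\label{sec:complex}

If the filters $w$ and $wR$ are placed in different frequency bins, we can use both kernels $K^+$ and $K^-$, and the category argument is no longer needed. From now on, let
\begin{equation}
\label{eq:explicit}
    w(\xi) := \exp\Big( -\xi^2 - \frac{1}{\cos^2(2\pi\xi)} \Big), \qquad R(\xi) := \sgn \cos(2\pi\xi),
\end{equation}
with $w := 0$ at the zeros of the cosine. Then $(w,R) \in \calM$, and both $w$ and $wR$ are real-valued, even and smooth.

\begin{lemma}
\label{lem:two}
Let $X$ be a perturbed lattice with step $1$ and let $f,g \in L^2(\bbR)$. If $\abs{T_w f} = \abs{T_w g}$ and $\abs{T_{wR} f} = \abs{T_{wR} g}$ on $X$, then both identities hold on $\bbR$.
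\end{lemma}

\begin{proof}
Let $\Psi(\xi,\zeta) := \calF f(\xi) \, \calF(\bar f)(\zeta) - \calF g(\xi) \, \calF(\bar g)(\zeta)$. Since $T_w$ and $T_{wR}$ commute with conjugation,
\[
    \big( \abs{T_w f}^2 - \abs{T_w g}^2 \big)(x) \pm \big( \abs{T_{wR} f}^2 - \abs{T_{wR} g}^2 \big)(x)
    = \iint_{\bbR^2} (K^\pm \Psi)(\xi,\zeta) \rme^{2\pi\rmi x(\xi+\zeta)} \dd\xi \dd\zeta .
\]
If $0 \leq t \leq s$ and $R(\xi) \neq R(\xi-t)$, then $\abs{\cos(2\pi\xi)} \leq 2\pi s$, and so $w(\xi) \leq \rme^{-\xi^2} \rme^{-1/(2\pi s)^2}$. By \eqref{eq:cancel}, $K^+$ is flat at $\frac12$ and $K^-$ is flat at $0$. By Lemma \ref{lem:flat}, the displayed function vanishes on $\bbR$ for both signs.
\end{proof}

\begin{theorem}
\label{thm:four}
Let $a,B>0$. There is a real-valued, even, bandlimited Schwartz window $\phi$ such that the following are equivalent for every perturbed lattice $X$ with step $a$ and all $f,g \in \PW^2_B$:
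\begin{enumerate}
    \item $f = \rme^{\rmi\alpha} g$, for some $\alpha \in \bbR$.
    \item $\abs{\calV_\phi f} = \abs{\calV_\phi g}$ on $X \times \{0,3B,6B,9B\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:scaling}, we may assume that $a=1$ after replacing $B$ by $aB$. Let
\[
    m_0 := w, \qquad m_1 := wR, \qquad m_2(\xi) := (\xi+2B) m_0(\xi), \qquad m_3(\xi) := (\xi+2B) m_1(\xi).
\]
Take a real-valued, even, smooth function $\chi$ that is supported in $(-\frac{3B}{2},\frac{3B}{2})$ and equals $1$ on $[-B,B]$, and set
\[
    \hat\phi(\xi) := (\chi m_0)(\xi) + \sum_{j=1}^3 \big( (\chi m_j)(3jB+\xi) + (\chi m_j)(3jB-\xi) \big).
\]
This function is real-valued, even, smooth and compactly supported. Moreover, $\hat\phi(\xi-3jB) = m_j(\xi)$ for $\abs{\xi} \leq B$ and $0 \leq j \leq 3$. By \eqref{eq:stft}, $\abs{\calV_\phi f(\cdot,3jB)} = \lvert T_{m_j} f \rvert$ for $f \in \PW^2_B$.

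Assume the second item. Apply Lemma \ref{lem:two} to $f$ and $g$, and then to the functions with Fourier transforms $(\xi+2B)\hat f(\xi)$ and $(\xi+2B)\hat g(\xi)$. This gives $\lvert T_{m_j} f \rvert = \lvert T_{m_j} g \rvert$ on $\bbR$ for $j \in \{0,2\}$. The functions
\[
    F(x) := \rme^{4\pi\rmi Bx} T_w f(x), \qquad G(x) := \rme^{4\pi\rmi Bx} T_w g(x)
\]
therefore belong to $\PW([B,3B])$ and satisfy $\abs{F} = \abs{G}$ and $\abs{F'} = \abs{G'}$ on $\bbR$.

Such a pair of identities is known to leave only conjugation as a non-trivial ambiguity \cite{McDonald04}; we recall why. If $F=0$, then $G=0$. Otherwise, on some interval we can write $F = \rho\rme^{\rmi\theta}$ and $G = \rho\rme^{\rmi\vartheta}$ with real-analytic $\rho>0$, $\theta$ and $\vartheta$. From $\abs{F'}^2 = (\rho')^2 + \rho^2(\theta')^2$ and the same formula for $G$, we get $(\theta'-\vartheta')(\theta'+\vartheta') = 0$. By analyticity, $F = \rme^{\rmi\alpha} G$ or $F = \rme^{\rmi\alpha}\overline{G}$ on $\bbR$, for some $\alpha \in \bbR$. The second case is impossible, because $\overline{G} \in \PW([-3B,-B])$. Since $w \neq 0$ a.e., we conclude that $f = \rme^{\rmi\alpha} g$. The converse is clear.
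\end{proof}

\begin{remark}
\label{rem:four}
\leavevmode
\begin{enumerate}
    \item Theorem \ref{thm:four} uses $4/a$ magnitudes per unit time, where $a$ is arbitrary. The Gaussian scheme of \cite{Wellershoff23} uses $8B$.
    \item For real-valued signals, the two bins $0$ and $3B$ suffice with the same window. Indeed, Lemma \ref{lem:two} gives $(T_w f)^2 = (T_w g)^2$, and analyticity yields $T_w f = \pm T_w g$.
    \item We do not know whether two or three bins allow arbitrarily low rates for complex-valued signals.
\end{enumerate}
\end{remark}

\section{Examples}
\label{sec:examples}

Our first example, a window of the type used in \cite{OU04,OU18}, shows why the partition in Lemma \ref{lem:split} has to be adapted to the window. Let $\hat\phi := w$, with $w$ as in \eqref{eq:explicit}. This real-valued Schwartz window satisfies the hypothesis of Theorem \ref{thm:aw} for all $B$. For $f \in L^2(\bbR)$, Lemma \ref{lem:deep} applies to $H = w\hat f$ with $\eta_0 = \frac14$. Thus the values $\calV_\phi f(x,0)$ on any translate of a perturbed lattice with step $1$ determine $f$. If $X$ is a perturbed lattice with step $\frac12$, then the points with even index and the points with odd index each form such a set, so the alternating partition produces no counterexample. Nevertheless, by Theorem \ref{thm:lower}, the magnitudes on $X \times \{0\}$ fail to determine the real-valued signals in $\PW^2_B$ as soon as $B>\frac12$.

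\vspace{5pt}
\noindent
The second example shows that the hypotheses of Lemma \ref{lem:split} cannot be replaced by the count $D^+(X) < 2\abs{E}$. Let $E := ([-\frac18,\frac18] + \bbZ) \cap [-B,B]$ and let $X$ be a perturbed lattice with step $1$. For $U_0,U_1 \in \PW(E)$, the Fourier transform of $U_0U_1$ is bounded, compactly supported and zero outside $[-\frac14,\frac14] + \bbZ$. If $U_0U_1 = 0$ on $X$, then Lemma \ref{lem:deep} with $\eta_0 = \frac12$ gives $U_0U_1 \equiv 0$, so one of the factors is zero. Here $D^+(X) = 1$, while $\abs{E}$ can be arbitrarily large.

\vspace{5pt}
\noindent
Finally, the perturbation of the lattice is essential in Theorems \ref{thm:onewindow}, \ref{thm:offzero} and \ref{thm:four}. Consider any window, any frequencies $\omega_1,\dots,\omega_k$, and the lattice $a\bbZ$ with $aB>k$. Put $m_j := \overline{\hat\phi(\cdot-\omega_j)}$. For $\xi$ in a short interval starting at $-B$, the $2k+1$ points $\xi_l := \xi + l/a$, $0 \leq l \leq 2k$, lie in $[-B,B]$. Choose a unit vector $(\hat f(\xi_l))_l$, measurably in $\xi$, that solves the $2k$ equations
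\[
    \sum_l \hat f(\xi_l) m_j(\xi_l) = 0, \qquad \sum_l \hat f(\xi_l) \overline{m_j(-\xi_l)} = 0, \qquad 1 \leq j \leq k,
\]
and let $\hat f$ vanish elsewhere. By \eqref{eq:stft}, the STFTs of $f$ and $\bar f$ vanish on $a\bbZ \times \{\omega_1,\dots,\omega_k\}$. The real or the imaginary part of $f$ is then a non-zero real-valued signal in $\PW^2_B$ whose samples are all zero.

\appendix

\section{Uniqueness on perturbed lattices}
\label{app:deep}

\begin{proof}[Proof of Lemma \ref{lem:deep}]
We follow the periodisation argument of \cite{OU04,OU18}. The function $F := \calF^{-1}H$ is analytic in a strip around $\bbR$, and each of its derivatives is bounded on $\bbR$. It suffices to prove, by induction on $j \geq 0$, that $F^{(j)} = 0$ on $\bbZ$.

Suppose that all derivatives of order less than $j$ vanish on $\bbZ$. Since $F(n+\varepsilon_n) = 0$, Taylor's formula gives
\[
    \lvert F^{(j)}(n) \rvert \frac{\abs{\varepsilon_n}^j}{j!} \leq \lVert F^{(j+1)} \rVert_\infty \frac{\abs{\varepsilon_n}^{j+1}}{(j+1)!}.
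\]
As $\varepsilon_n \neq 0$, the sequence $F^{(j)}(n)$ decays exponentially. The $1$-periodic function
\[
    \Pi(\eta) := \sum_{l \in \bbZ} \big(2\pi\rmi(\eta+l)\big)^j H(\eta+l)
\]
is integrable over a period and satisfies $\int_0^1 \Pi(\eta) \rme^{2\pi\rmi n\eta} \dd\eta = F^{(j)}(n)$. It therefore agrees a.e.~with a real-analytic function. If this function were non-zero, there would be $N \in \bbN$ and $c>0$ such that, for all small $s$,
\[
    c s^N \leq \int_{\eta_0}^{\eta_0+s} \abs{\Pi(\eta)} \dd\eta \leq (2\pi)^j j! \int_{I_s(\eta_0)} \abs{H(\eta)} \rme^{\abs{\eta}} \dd\eta .
\]
This contradicts the hypothesis. Hence $\Pi = 0$, and $F^{(j)} = 0$ on $\bbZ$.
\end{proof}

\section{Localised interpolation}
\label{app:interpolation}

\begin{proof}[Proof of Lemma \ref{lem:interpolation}]
Choose $\beta$ with $\frac{1}{2L} < \beta < \frac{b}{M}$. Ingham's inequality \cite{Ingham36} states that there is a $c = c(\beta,L) > 0$ such that
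\[
    \int_{-\beta}^\beta \Big\lvert \sum_{\mu} c_\mu \rme^{2\pi\rmi\mu\xi} \Big\rvert^2 \dd\xi \geq c \sum_\mu \abs{c_\mu}^2
\]
for all finite sums with $L$-separated frequencies $\mu$. By duality, every $\ell^2$ sequence of norm one on an $L$-separated set is interpolated by a function in $\PW^2_\beta$ of norm at most $c^{-1/2}$.

After a translation, we may assume that $\lambda = 0$. List $\Lambda$ in increasing order and sort its points by their index modulo $M$. This splits $\Lambda \setminus (-L,L)$ into sets $\Lambda_1,\dots,\Lambda_M$ such that each $\Lambda_j \cup \{0\}$ is $L$-separated. Hence there are $H_j \in \PW^2_\beta$ with $H_j(0)=1$, $H_j = 0$ on $\Lambda_j$ and $\norm{H_j}_\infty \leq (2\beta/c)^{1/2}$. With $\tau := (b-M\beta)/(M+1)$ and $\sinc t := \sin(\pi t)/(\pi t)$, put
\[
    G_0(t) := \sinc(\tau t)^{2M+2} \prod_{\mu \in \Lambda,\ 0<\abs{\mu}<L} \Big(1-\frac{t}{\mu}\Big) \prod_{j=1}^M H_j(t).
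\]
The first product has at most $2M$ factors, each with $\abs{\mu} \geq d$. This gives the pointwise bound. The function $G_0$ has the required values and exponential type at most $2\pi b$, so it lies in $\PW^2_b$ by the Paley--Wiener theorem. Finally, $\sum_\lambda \abs{G_\lambda}$ is uniformly bounded, and the $L^2$ estimate follows by integrating
\[
    \Big\lvert \sum_\lambda c_\lambda G_\lambda \Big\rvert^2 \leq \Big( \sum_\lambda \abs{c_\lambda}^2 \abs{G_\lambda} \Big) \Big( \sum_\lambda \abs{G_\lambda} \Big). \qedhere
\]
\end{proof}

\section{Separated selectors}
\label{app:selection}

We use the following form of the Marcus--Spielman--Srivastava theorem.

\begin{theorem}[{\cite[Theorem 1.5]{Bownik24}}]
\label{thm:bownik}
Let $(S_i)_{i \in I}$ be a countable family of positive trace class operators on a separable Hilbert space with $\sum_{i \in I} S_i \leq \mathrm{Id}$ and $\tr S_i \leq \tau$ for all $i$. For every partition of $I$ into pairs, there is a set $J \subset I$, containing exactly one element of each pair, such that
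\[
    \Big\lVert \sum_{i \in J} S_i - \frac12 \sum_{i \in I} S_i \Big\rVert \leq 2\sqrt{\tau} + \tau .
\]
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:selection}]
As in \cite{Bownik24}, we iterate this theorem. Let $S_n := C^{-1} \langle \cdot, v_n \rangle v_n$, $\tau := \epsilon/C$ and $\kappa := 2\sqrt{\tau}+\tau$, and write $r = 2^p$. Put $Y_0 := \bbZ$. Suppose that $Y_i$ has exactly one element in each block $[2^i l, 2^i(l+1))$, $l \in \bbZ$. Pair the elements lying in the same block of length $2^{i+1}$, and let $Y_{i+1}$ be the set selected by Theorem \ref{thm:bownik}.

After $p+1$ steps, we have a set $Y_{p+1} = \{y_l\}_{l \in \bbZ}$ with $y_l \in [2rl,2r(l+1))$. Since $y_{l+2} - y_l > 2r$, each of its points is at distance less than $r$ from at most one other. Pair the points at distance less than $r$, and pair each remaining point with a new index carrying the zero operator. Applying Theorem \ref{thm:bownik} once more and discarding the new indices, we obtain an $r$-separated set $Y := Y_{p+2}$.

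The errors $\kappa_i := \lVert \sum_{n \in Y_i} S_n - 2^{-i} \sum_{n \in \bbZ} S_n \rVert$ satisfy $\kappa_0 = 0$ and $\kappa_{i+1} \leq \kappa + \kappa_i/2$, so $\kappa_{p+2} \leq 2\kappa$. As $2^{p+2} = 4r$, the left-hand side of \eqref{eq:selection} is at most $8rC\kappa$. This is at most $\frac14$ when $\epsilon$ is small enough.
\end{proof}

\end{document}
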